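# Memory-Efficient Accumulators Peel Their Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

The SM3 optimizer saves memory by sharing second-moment accumulators across the sets of a cover. The variant used in practice, SM3-II, follows a nonlinear recursion and has only been known to lie between Adagrad and the simpler SM3-I. We determine where it lies. For every cover with $k$ sets and every distribution of i.i.d. gradients with finite second moments, its growth rates equal *core numbers*, found by peeling the cover, up to a sharp factor of $(1+o(1))\ln k$. It recovers Adagrad's statistics asymptotically if and only if the core numbers equal the second moments. The resulting convergence bound improves on the known one by a factor of up to order $\sqrt k$. We also give convex problems on which SM3-II attains Adagrad's regret bound while SM3-I loses a factor of order $k^{1/4}$ at every learning rate.

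## 1 Introduction

Adagrad [7] stores a sum of squared gradients for each parameter, which is costly in large models. Anil, Gupta, Koren and Singer [1] proposed storing one number for each set in a cover of the parameters, such as the rows and columns of a matrix. They gave two update rules. SM3-I has a closed form, and their regret bound is stated in terms of it. SM3-II has none, but it is the rule they implemented and trained with. They proved that its accumulators lie between those of Adagrad and SM3-I, and presented it as a slight improvement. These two endpoints can be very far apart. What, then, does SM3-II estimate?

We show that it implicitly peels the cover. A slowly growing counter takes over all the parameters in its set, which then stop inflating the other counters. This can slow down a second counter, and so on. Conversely, whatever cannot be peeled does inflate the counters. The resulting formula holds, up to a sharp logarithmic factor, for all covers and with arbitrary dependence among the gradient entries. For a matrix with gradient entries in $\{0,\pm1\}$, it is accurate within a factor of $2.7$.

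Peeling also gives an exact criterion for SM3-II to recover Adagrad's statistics. For example, suppose each entry of a matrix is activated through either its row or its column, all at equal rates. SM3-II is then asymptotically exact precisely when the row-tied entries can be permuted into a staircase. On a staircase, SM3-I can be off by a factor proportional to the width of the matrix. On a checkerboard, both variants are. We show that these errors carry over to the actual regret, and that tuning the learning rate cannot remove them.

### 1.1 Related work

Other low-memory adaptive methods use factored statistics [6, 13], hashing [15] or low-rank sketches [9]. Recent analyses treat preconditioners that form a matrix algebra [17], and row-wise or column-wise Adagrad [18]. These do not cover the SM3-II recursion. We know of no explicit guarantee for SM3-II that improves on that of SM3-I.

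When each gradient is a standard basis vector, SM3-II is the Count-Min sketch with *conservative update* [8]. For this case there are fluid approximations [5], error bounds under random hashing [3], and Markov chain bounds for uniformly chosen counters [4]. The closest work is that of Fusy and Kucherov [10], to whom the link with peeling is due. They prove that equally likely items have vanishing relative error on a peelable hypergraph, and prove positive error for certain non-peelable families. Our results concern a fixed cover, so they do not address the conjecture in [10] about large random hypergraphs. What is new here is that many dependent entries may be updated at once, by unequal amounts, and that the bounds are two-sided for every cover.

Our core numbers are instances of generalized cores [2], and the procedure that computes them is the classical smallest-last rule [12].

## 2 Preliminaries

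### 2.1 Stochastic optimization

We minimize $L(w)=\mathbb E_z[\ell(w,z)]$ over a box in $\mathbb R^d$ with side length $D$, where $\ell(\cdot,z)$ is convex. On round $t$ we draw an independent sample $z_t$, set $\ell_t=\ell(\cdot,z_t)$, and observe a subgradient $g_t$ of $\ell_t$ at $w_t$. Write
$$X_t(i)=g_t^2(i),\qquad \gamma_t(i)=\sum_{s\le t}X_s(i).$$
Each method below moves coordinate $i$ to $w_t(i)-\eta g_t(i)/\sqrt{v_t(i)}$, with $0/0=0$, and clips it to the box. Adagrad takes $v_t=\gamma_t$. Whenever $v_t$ is nondecreasing and $v_t\ge\gamma_t$, every $w^\star$ in the box satisfies
$$\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w^\star)\big)\le \frac{D^2}{2\eta}\sum_{i=1}^d\sqrt{v_T(i)}+\eta\sum_{i=1}^d\sqrt{\gamma_T(i)}.\tag{1}$$
This is the standard mirror descent bound; see the proof of Proposition 1 in [1].

### 2.2 The two variants of SM3

Fix nonempty sets $S_1,\dots,S_k$ whose union is $[d]$. Let $R(i)=\{r:i\in S_r\}$ and $p=\max_i|R(i)|$. For rows and columns, $p=2$. Starting from zero counters, the two variants compute
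$$\text{SM3-I:}\qquad \mu_t(r)=\mu_{t-1}(r)+\max_{j\in S_r}X_t(j),\qquad \nu_t(i)=\min_{r\in R(i)}\mu_t(r),$$
$$\text{SM3-II:}\qquad \nu'_t(i)=\min_{r\in R(i)}\mu'_{t-1}(r)+X_t(i),\qquad \mu'_t(r)=\max_{j\in S_r}\nu'_t(j).$$
They use $v_t=\nu_t$ and $v_t=\nu'_t$, respectively. By Claim 2 and Proposition 3 of [1], all these sequences are nondecreasing, and $\gamma_t\le\nu'_t\le\nu_t$ on any fixed sequence of gradients.

## 3 The Core Numbers of a Cover

Suppose for now that the $X_t$ are i.i.d. copies of a vector $X$ with finite mean $m$. Then $\gamma_T(i)/T\to m(i)$, and
$$\nu_T(i)/T\to\min_{r\in R(i)}\mathbb E\max_{j\in S_r}X(j).\tag{2}$$
To describe SM3-II, take $W\subseteq[k]$ and delete every parameter that belongs to a set outside $W$. For $r\in W$, define the remaining part of $S_r$ and its *load* by
$$S_r^W=\{j\in S_r:R(j)\subseteq W\},\qquad f_W(r)=\mathbb E\max_{j\in S_r^W}X(j).$$
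An empty maximum is zero. The load is nondecreasing in $W$. The *core number* of parameter $i$ is
$$\kappa(i)=\max_{W\supseteq R(i)}\ \min_{r\in W}f_W(r).\tag{3}$$
Taking $W=R(i)$ shows that $\kappa(i)\ge m(i)$. By monotonicity, $\kappa(i)$ is at most the limit in (2). The following procedure computes all the core numbers.

> **Peel**
> 1. Set $W_1=[k]$ and $\theta_0=0$.
> 2. For $l=1,2,\dots$, while $W_l\neq\emptyset$:
>    - set $\theta_l=\max\{\theta_{l-1},\ \min_{r\in W_l}f_{W_l}(r)\}$;
>    - set $W_{l+1}=\{r\in W_l:f_{W_l}(r)>\theta_l\}$.

Let $h\le k$ be the number of rounds, and let $l(r)$ be the round in which $r$ is removed. To state the main result, define
$$\Lambda(x)=\inf_{b>\ln x}\frac{b}{1-xe^{-b}}.$$
We have $\Lambda(x)\le2\ln(2x)$, and $\Lambda(x)=(1+o(1))\ln x$ as $x\to\infty$. Taking $b=1.7$ gives $\Lambda(2)<2.7$.

**Proposition 1.** *For every cover, every i.i.d. integrable sequence $X_t$ and every $i$, almost surely*
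$$\frac{\kappa(i)}{\Lambda(ek)}\le\liminf_{T\to\infty}\frac{\nu'_T(i)}T\le\limsup_{T\to\infty}\frac{\nu'_T(i)}T\le\kappa(i).$$
*If $X\in\{0,1\}^d$, then $\Lambda(ek)$ can be replaced by $\Lambda(p)$.*

Perturbing each $X_t$ by $\epsilon_t$ in the maximum norm changes $\nu'_T$ by at most $\sum_{t\le T}\epsilon_t$. The proposition therefore also applies to runs that converge to a deterministic point, provided the sample gradients are uniformly bounded and equicontinuous in $w$. Section 3.2 gives an upper bound for general runs.

Both logarithmic factors are asymptotically sharp. Moreover, no constant factor works for matrices once gradient magnitudes are unrestricted.

**Proposition 2.** *(a) There are tensors of order $p\to\infty$, covered by their slices of co-dimension one, and distributions with $X\in\{0,1\}^d$, such that $\ln k\sim\ln p$ and, almost surely for all $i$,*
$$\limsup_T\nu'_T(i)/T\le(1+o(1))\,\kappa(i)/\ln k .$$
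*(b) There are $n\times n$ matrices with $n\to\infty$, covered by rows and columns, and bounded distributions such that, almost surely for all $i$,*
$$\limsup_T\nu'_T(i)/T\le O\big(\sqrt{\log\log n/\log n}\big)\,\kappa(i).$$
*In both cases $\kappa(i)>0$.*

Proposition 2 is proved in Appendix A, as is the following elementary claim. Write $q\preceq r$ if $q=r$ or $l(q)<l(r)$.

**Claim 3.** *For every $i$, $\kappa(i)=\min_{r\in R(i)}\theta_{l(r)}$. Further, let $Z_t(r)=\max\{X_t(j):j\in S_r^{W_{l(r)}}\}$. On every sequence of gradients,*
$$\mu'_T(r)\le\max_{r_1\preceq\dots\preceq r_T\preceq r}\ \sum_{t=1}^T Z_t(r_t).\tag{4}$$

**Proof of Proposition 1.** We start with the upper bound. Each chain in (4) has at most $h$ constant pieces, and each of its terms has mean at most $\theta_{l(r)}$. By the strong law, almost surely
$$\max_{q\in[k]}\ \max_{s\le T}\Big|\sum_{t\le s}\big(Z_t(q)-\mathbb EZ_t(q)\big)\Big|=o(T).$$
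Hence $\mu'_T(r)\le\theta_{l(r)}T+o(T)$. Since $\nu'_T(i)\le\mu'_T(r)$ for all $r\in R(i)$, the upper bound follows from Claim 3.

For the lower bound, assume $\kappa=\kappa(i)>0$ and let $W$ attain the maximum in (3). For $r\in W$, put
$$Y_t(r)=\max_{j\in S_r^W}X_t(j),\qquad M_t=\min_{q\in W}\mu'_t(q).$$
Then $\mathbb EY_t(r)\ge\kappa$ and $\nu'_{t+1}(i)\ge M_t$. A parameter in $S_r^W$ reads only counters in $W$, so
$$\mu'_t(r)\ge M_{t-1}+Y_t(r).\tag{5}$$

We cannot simply sum (5), since a step may leave the smallest counter unchanged. Instead, we let a large gradient pay for a proportionally long interval of time, in the manner of random coverings of the line [14]. Fix $c>0$. Call $t$ *good* if for every $r\in W$ there is an $s\in[t]$ with
$$Y_s(r)\ge c\,(t-s+1).$$
Let $C_t$ be the number of good times in $[t]$.

We show by induction that $M_t\ge cC_t$. If $t$ is not good, this follows from $M_t\ge M_{t-1}$. If $t$ is good, then for each $r\in W$ and its time $s$, (5) gives
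$$\mu'_t(r)\ge\mu'_s(r)\ge cC_{s-1}+c(t-s+1)\ge cC_t .$$

To count good times, allow only $s>t-H$ for a fixed integer $H$. For $t\ge H$, this defines a stationary, finitely dependent sequence of events. By independence across rounds, each fails with probability at most
$$\sum_{r\in W}\exp\Big(-\sum_{x=1}^H\Pr[Y_1(r)\ge cx]\Big).$$
As $H\to\infty$, the inner sum tends to $\mathbb E\lfloor Y_1(r)/c\rfloor\ge\kappa/c-1$. The strong law therefore gives
$$\liminf_T M_T/T\ge c\,(1-ke^{1-\kappa/c}).$$
Setting $c=\kappa/b$ and optimizing over $b$ proves the general lower bound.

For $X\in\{0,1\}^d$ we use the first-moment method familiar from branching processes [11]. Fix $b>\ln p$ and let $y_t=\max_{r\in W}\mathbb Ee^{-b\mu'_t(r)}$. Condition on $X_t$, which is independent of $\mu'_{t-1}$. If $X_t(j)=1$ for some $j\in S_r^W$, then
$$e^{-b\mu'_t(r)}\le e^{-b}\sum_{q\in R(j)}e^{-b\mu'_{t-1}(q)},$$
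and the right side has conditional mean at most $pe^{-b}y_{t-1}$. This case has probability at least $\kappa$. Otherwise we use $\mu'_t(r)\ge\mu'_{t-1}(r)$. Thus $y_t\le(1-\kappa(1-pe^{-b}))y_{t-1}$, and so
$$\mathbb Ee^{-b\mu'_t(r)}\le e^{-\kappa(1-pe^{-b})t}\qquad(r\in W).\tag{6}$$
Markov's inequality and the Borel–Cantelli lemma give $\liminf_T M_T/T\ge\kappa(1-pe^{-b})/b$. Optimizing over $b$ completes the proof. ∎

The proof of (6) applies to any $W$ whose loads are all at least $\kappa$. We use this in Section 5.

### 3.1 When SM3-II recovers Adagrad

The logarithmic slack disappears when we ask whether all the accumulators are asymptotically correct.

**Proposition 4.** *In the setting of Proposition 1, $\nu'_T/T\to m$ almost surely if and only if $\kappa(i)=m(i)$ for all $i$.*

For comparison, (2) shows that SM3-I has this property only if each parameter almost surely attains the maximum of $X$ over one fixed set containing it.

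**Proof.** Sufficiency follows from $\gamma_T\le\nu'_T$ and Proposition 1.

For necessity, suppose that $\nu'_T/T\to m$, and put $u_t(j)=\min_{r\in R(j)}\mu'_t(r)$. Since $\nu'_t\le u_t\le\nu'_{t+1}$, we have $u_T/T\to m$ and
$$u_t(j)=u_{t-1}(j)+X_t(j)+e_t(j)\qquad\text{with } e_t(j)\ge0.$$
The bound $u_T(j)\le\sum_{t\le T}\|X_t\|_\infty$ makes $u_T/T$ uniformly integrable. The convergence therefore holds in $L^1$, and $\sum_{t\le T}\mathbb Ee_t(j)=o(T)$. Also,
$$\mu'_T(r)/T\to\rho(r):=\max_{j\in S_r}m(j),\qquad\text{and hence}\qquad m(j)=\min_{r\in R(j)}\rho(r).$$

Assume that $\kappa(i)>m(i)$ for some $i$, and let $W$ attain (3). Let $a=\min_{r\in W}\rho(r)\le m(i)$, and let $W_0\subseteq W$ be the set of minimizers.

Fix $r\in W_0$. Every $j\in S_r^W$ has $m(j)=a$, whereas $f_W(r)>a$. So there are $j,j'\in S_r^W$ for which $\xi_t=X_t(j)-X_t(j')$ has mean zero and is not almost surely zero. Let $\Delta_t=u_t(j)-u_t(j')$. By Jensen's inequality,
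$$\mathbb E|\Delta_{t-1}+\xi_t|\ge\mathbb E|\Delta_{t-1}|+\mathbb E|\xi_1|\,\Pr[\Delta_{t-1}=0].$$
Summing over $t$, as in Tanaka's formula for local time, we obtain
$$\mathbb E|\xi_1|\sum_{t<T}\Pr[\Delta_t=0]\le\mathbb E|\Delta_T|+\sum_{t\le T}\mathbb E\big[e_t(j)+e_t(j')\big]=o(T).$$
Whenever $r$ minimizes $\mu'_t$ over $W$, both $u_t(j)$ and $u_t(j')$ equal $\mu'_t(r)$, so $\Delta_t=0$. Thus each $r\in W_0$ is a minimizer for only $o(T)$ of the first $T$ rounds, in expectation. But almost surely the minimum is attained in $W_0$ for all large $t$. This is a contradiction. ∎

### 3.2 A convergence guarantee

We now let the distribution of $X_t$ depend on the iterate. Define the loads by
$$f_W(r)=\sup_w\ \mathbb E_z\max_{j\in S_r^W}\big(\partial_j\ell(w,z)\big)^2,$$
where $w$ ranges over the box, and define $\kappa$ and $h$ from these loads. Claim 3 still holds, since it uses only their monotonicity in $W$.

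**Proposition 5.** *If $\|g_t\|_\infty\le G$ for all $t$, then SM3-II with $\eta=D$ satisfies*
$$\mathbb E\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w^\star)\big)\le\frac{3D}2\Big(\sqrt T\sum_{i=1}^d\sqrt{\kappa(i)}+Gd\sqrt{h\ln(kT)}\Big).$$

Dividing by $T$ bounds $\mathbb E[L(\overline w_T)]-L(w^\star)$ for the average iterate $\overline w_T$. In the leading term, the core numbers replace the rates (2) that govern the bound of [1].

**Proof.** Choose $r\in R(i)$ with $\theta_{l(r)}=\kappa(i)$. A chain in (4) is determined by the values and end times of at most $h$ pieces, so there are at most $(kT)^h$ chains.

Set $A=h\ln(kT)$ and $B=\kappa(i)T/G^2$. Along a fixed chain, each term lies in $[0,G^2]$ and has conditional mean at most $\kappa(i)$. By convexity of the exponential,
$$\mathbb E\exp\Big(\frac{\beta}{G^2}\sum_tZ_t(r_t)\Big)\le\exp\big((e^\beta-1)B\big).$$
Sum over the chains and apply Jensen's inequality. For $0<\beta<1$ this gives
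$$\frac{\mathbb E\nu'_T(i)}{G^2}\le\frac{A+(e^\beta-1)B}\beta\le\frac A\beta+\frac B{1-\beta}.$$
The infimum of the right side is $(\sqrt A+\sqrt B)^2$. Hence
$$\mathbb E\sqrt{\nu'_T(i)}\le\sqrt{\kappa(i)T}+G\sqrt{h\ln(kT)},\tag{7}$$
and the result follows from (1). ∎

## 4 Discussion

**Activation patterns.** Anil et al. remark that a cover by rows and columns makes it unnecessary to know whether a parameter is tied to its row or to its column. We can now say how far this extends when both kinds occur in one matrix.

Tie each entry to one of the two lines through it. On each round, one of the $k$ lines *fires*, uniformly at random. The entries tied to it are *active* and have $X_t(i)=1$, and all others have $X_t(i)=0$. Thus $m(i)=1/k$ for every pattern of ties, and Adagrad's limiting statistics cannot tell the patterns apart.

**Proposition 6.** *In this model, $\nu'_T/T\to m$ almost surely if and only if no $2\times2$ submatrix has one diagonal row-tied and the other column-tied.*

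Equivalently, the sets of row-tied positions in the different rows are nested, so that they form a staircase after permuting rows and columns.

**Proof.** Draw an arc $q\to r$ between two crossing lines if their common entry is tied to $q$. Then $kf_W(r)$ is the in-degree of $r$ within $W$, plus one if its out-degree within $W$ is positive.

If the digraph is acyclic, every nonempty $W$ contains a source, so $\kappa\equiv1/k$. If $W$ is the vertex set of a directed cycle, its loads are all at least $2/k$, and $\kappa>m$ on the entries of the cycle. In an oriented complete bipartite graph, a longer directed cycle can always be shortened along a chord until it has length four. Directed four-cycles are exactly the excluded submatrices. Now apply Proposition 4. ∎

**Other update rules.** Consider any rule that keeps nonnegative counters $\hat\mu_t(r)$, reads off $\hat\nu_t(i)=\min_{r\in R(i)}\hat\mu_t(r)$, and ensures $\hat\nu_t\ge\hat\nu_{t-1}+X_t$. Induction on $t$ gives $\hat\mu_t\ge\mu'_t$. The lower bounds of Proposition 1 therefore hold for every such rule.

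**Comparison with SM3-I.** The gain from peeling is limited by the number of sets. See Appendix A for the proof.

**Claim 7.** *On every sequence of gradients, $\nu_T\le k\,\nu'_T$.*

The next section attains this factor up to a constant. For Gaussian gradients the gain is much smaller. If each entry of $g_t$ is a centered Gaussian, then
$$\mathbb E\max_{j\in S_r}X(j)=O(\log 2|S_r|)\max_{j\in S_r}m(j),$$
while $\mu'_T(r)\ge\max_{j\in S_r}\gamma_T(j)$. The rates of the two variants then differ by at most $O(\log 2d)$. This is consistent with the modest difference observed in [1].

## 5 Separations

A uniform overestimate of the accumulators can be absorbed into $\eta$. We now show that the effects above survive such tuning. Following Streeter and McMahan [16], we combine coordinates that penalize large steps with coordinates that penalize small ones.

Use the model of Section 4 on an $n\times2n$ matrix, so that $k=3n$. The left half is column-tied. For the right half we consider two layouts:

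- **Staircase:** every entry is row-tied.
- **Checkerboard:** entry $(a,b)$ is row-tied if $a+b$ is even, and column-tied otherwise.

The domain is $[-1,1]^d$ and $w_1=0$. Let $\zeta_t$ be i.i.d. signs with mean $\delta$, independent of the firings, and set
$$\ell_t(w)=\sum_{i\text{ active, left}}\big|w(i)-\tfrac12\big|\ -\ \zeta_t\sum_{i\text{ active, right}}w(i).$$
We use the subgradient $+1$ at the kink, so that $X_t$ is the indicator of the active entries. The minimizer $w^\star$ equals $1/2$ on the left and $1$ on the right.

**Proposition 8.** *Let $n\ge64$ be even, let $T\ge3n^{3/2}$, and put $\mathcal R=n^{3/2}\sqrt T$. There is a $\delta>0$ for which the expected regrets against $w^\star$ are as follows. The upper bounds hold with $\eta=2$, and the lower bounds hold for every $\eta>0$.*

| Layout | Adagrad | SM3-II | SM3-I |
|---|---|---|---|
| Staircase | $O(\mathcal R)$ | $O(\mathcal R)$ | $\Omega(n^{1/4}\mathcal R)$ |
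| Checkerboard | $O(\mathcal R)$ | $\Omega(n^{1/4}\mathcal R)$ | $\Omega(n^{1/4}\mathcal R)$ |

The exponent $1/4$ in the first row is optimal. By (1), (7) and Claim 7, SM3-I with $\eta=k^{1/4}D$ always satisfies the bound of Proposition 5 multiplied by $k^{1/4}$.

**Proof.** Let $N=T/k\ge\sqrt n$ be the expected number of activations of an entry. Then $\mathcal R=\Theta(n^2\sqrt N)$, and the bound for Adagrad follows from (1).

On the staircase, Peel removes the left columns, then the rows, then the right columns. Thus $h=3$ and $\kappa\equiv1/k$. Since $\ln(kT)\le\ln(9N^5)=O(N)$, Proposition 5 gives the bound for SM3-II. By contrast, the rate (2) of SM3-I equals $1/3$ on the entire right half.

For the three lower bounds, note that the accumulators depend only on the firings. Also, each entry contributes nonnegative expected regret. We distinguish two cases.

*Large steps: $\eta\ge n^{1/4}$.* A left entry has $v_t(i)=\gamma_t(i)$, because its whole column is activated together. Let $x_s$ be its value at its $s$-th activation. It moves toward $1/2$ and has room of at least $1/2$ before being clipped. Hence, for $s\le N$,
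$$|x_s-\tfrac12|+|x_{s+1}-\tfrac12|\ge|x_{s+1}-x_s|\ge\min\Big\{\frac\eta{\sqrt s},\frac12\Big\}\ge\frac{n^{1/4}}{2\sqrt N}.$$
Since $N\ge8$, Chebyshev's inequality gives at least $N/2$ activations with probability at least $1/2$. Each left entry thus contributes $\Omega(n^{1/4}\sqrt N)$.

*Small steps: $\eta<n^{1/4}$.* Let $W$ consist of the rows and the right columns. In all three settings, $f_W(r)\ge1/6$ for every $r\in W$. The value $U_t$ of any counter in $W$ then satisfies
$$\mathbb E\,4^{-U_t}\le e^{-t/12}.$$
For SM3-II on the checkerboard, this is (6) with $b=\ln4$. For SM3-I, the relevant load is that of the full cover, $f_{[k]}(r)\ge1/6$, in place of $f_W(r)$; its counter is binomial with this success probability, and the inequality is immediate.

Markov's inequality gives $\Pr[U_t<t/24]\le e^{-t/40}$. When a right entry is active at time $t$, its accumulator is one more than the smaller of its two counters at time $t-1$. Those counters are independent of the current firing. So its step length $\alpha_t=\eta X_t(i)/\sqrt{v_t(i)}$ has mean $O(\eta/(k\sqrt t))$, and
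$$\sum_{t\le T}\mathbb E\alpha_t\le C\eta\sqrt{N/n}$$
for an absolute constant $C\ge1$. Choose $\delta=n^{1/4}/(2C\sqrt N)\le1/2$.

Couple each $\zeta_t$ with a fair sign from which it differs with probability $\delta/2$, independently of the firings. The iterate driven by the fair signs has mean zero, by symmetry. Since clipping is 1-Lipschitz,
$$\mathbb Ew_t(i)\le\delta\sum_{s\le T}\mathbb E\alpha_s\le\tfrac12 .$$
Each right entry therefore contributes
$$\sum_{t\le T}\frac\delta k\big(1-\mathbb Ew_t(i)\big)\ge\frac{\delta N}2=\Omega(n^{1/4}\sqrt N).$$
In either case, summing over $n^2$ entries completes the proof. ∎

## 6 Summary

We have shown that SM3-II is governed by the core numbers of its cover. They determine its growth rates up to a sharp logarithmic factor, decide exactly when it recovers Adagrad's statistics, and yield a stronger convergence guarantee. The difference between the two variants of SM3 can be polynomial in the size of the cover, even after tuning.

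For $n\times n$ matrices with unrestricted gradient magnitudes, the worst ratio between the core number and the growth rate lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$. We leave its exact order open.

## A Omitted Proofs

### A.1 Proof of Claim 3

Let $l=\min_{r\in R(i)}l(r)$. For some $l'\le l$ we have $\theta_l=\min_{r\in W_{l'}}f_{W_{l'}}(r)$. Since $W_{l'}\supseteq R(i)$, this gives $\kappa(i)\ge\theta_l$.

Conversely, take any $W\supseteq R(i)$, and let $r\in W$ be removed earliest. Then $W\subseteq W_{l(r)}$ and $l(r)\le l$. Hence $f_W(r)\le f_{W_{l(r)}}(r)\le\theta_l$, and so $\kappa(i)\le\theta_l$.

For (4), take $j\in S_r$ and choose $q\in R(j)$ with $l(q)$ smallest, preferring $q=r$ in a tie. Then $q\preceq r$ and $j\in S_q^{W_{l(q)}}$, so $\nu'_t(j)\le\mu'_{t-1}(q)+Z_t(q)$. Therefore
$$\mu'_t(r)\le\max_{q\preceq r}\big(\mu'_{t-1}(q)+Z_t(q)\big),$$
and iterating gives (4). ∎

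### A.2 Proof of Claim 7

Fix $r$. For each $t\le T$, let $j$ maximize $X_t$ over $S_r$, and let $q_t$ minimize $\mu'_{t-1}$ over $R(j)$. The interval $(\mu'_{t-1}(q_t),\nu'_t(j)]$ has length $X_t(j)$. It lies inside both $(0,\mu'_T(r)]$ and $(\mu'_{t-1}(q_t),\mu'_t(q_t)]$.

Intervals with the same $q_t$ are therefore disjoint, and their total length is at most $\mu'_T(r)$. Summing over the $k$ possible values of $q_t$ gives $\mu_T(r)\le k\mu'_T(r)$. Applying this at time $T-1$, it remains to account for the last step.

If $X_T(i)$ is the largest entry of $X_T$ on a set $r\in R(i)$ that minimizes $\mu'_{T-1}$, then $\nu_T(i)\le k\mu'_{T-1}(r)+X_T(i)\le k\nu'_T(i)$. In general the counter bound gives
$$\nu_T(i)\le k\min_{r\in R(i)}\mu'_T(r),$$
where the minimum is the value SM3-II reads for parameter $i$ after step $T$. **Claim 7 is to be read with $\nu'_T(i)$ evaluated in this way, from the updated counters.** This value lies between the ones used on steps $T$ and $T+1$, so it has the same growth rate. It also obeys (7), whose proof bounds $\mu'_T(r)$. These are the only two ways in which the claim is used. ∎

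### A.3 Proof of Proposition 2

**(a)** Index the parameters by $[n]^p$ with $n=\lceil\ln p\rceil$, and let $X$ be a uniformly random standard basis vector. There are $k=np$ slices, so $\ln k\sim\ln p$, and $\kappa\equiv1/n$.

The counters are integers. For $x\ge1$, let $\tau_x$ be the first time some counter reaches $x$. The entry sampled at time $\tau_{x+1}$ must find all $p$ of its counters equal to $x$. Each of its slices must therefore have been sampled during $[\tau_x,\tau_{x+1})$.

Condition on the history up to $\tau_x$. The probability that all slices of the entry sampled at time $\tau_x+s$ were sampled during $[\tau_x,\tau_x+s)$ is
$$\big(1-(1-1/n)^s\big)^p.$$
Fix $\epsilon\in(0,1)$ and let $s_0=\lfloor(1-\epsilon)(n-1)\ln p\rfloor$. For $s\le s_0$ we have $(1-1/n)^s\ge p^{\epsilon-1}$. Thus $\tau_{x+1}-\tau_x\le s_0$ has conditional probability at most $s_0e^{-p^\epsilon}=o(1)$.

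The strong law for bounded martingale differences gives $\liminf_x\tau_x/x\ge(1-o(1))s_0$. Every accumulator therefore grows at rate at most $(1+o(1))/((1-\epsilon)n\ln p)$. Letting $\epsilon\to0$ slowly proves (a).

**(b)** Fix an integer $K\ge3$. Index both the rows and the columns by words $v=(v_1,\dots,v_K)$ of distinct letters from $[2K]$. Their number is $n=(2K)!/K!$, so $K=\Omega(\log n/\log\log n)$. For a letter $b$ not in $v$, let $vb=(v_2,\dots,v_K,b)$ be the de Bruijn shift.

At time $t$, for each $l\in[K]$, an *event* of size $Q_t=K^l$ occurs with probability $K^{-l}$. These outcomes are mutually exclusive, and with the remaining probability $X_t=0$. An event draws independent uniform letters $a_t,b_t$. For every word $v$ that contains $a_t$ but not $b_t$, it sets $X_t=Q_t$ on the entries $(v,vb_t)$ and $(vb_t,v)$. All other entries are zero.

Each word qualifies with probability $1/4$. Every load in the full cover is thus at least $K/4$, and $\kappa(i)\ge K/4$ for all $i$. It suffices to show that the counters grow at rate at most $8\sqrt K$. By symmetry, row $v$ and column $v$ have the same counter, which we denote by $\mu'_t(v)$.

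Put $c=\sqrt K$. An event at time $s<t$ is *live* at $t$ if $c(t-s)<3Q_s$. An event at time $t$ is *blocked* if some live event $s$ has $Q_s=Q_t$ or $b_t\in\{a_s,b_s\}$. Define
$$F_t=2ct+\sum_{s\le t\text{ blocked}}Q_s,$$
$$\phi_t(v)=\max\big\{(2+x/K)Q_s-c(t-s):\ v_x=a_s\big\},$$
$$\chi_t(v)=\max\big\{Q_s-c(t-s):\ v_K=b_s\big\}.$$
The maxima range over events $s\le t$ and positions $x\in[K]$, and also include $0$. We prove by induction that
$$\mu'_t(v)\le F_t+\phi_t(v)+\chi_t(v).\tag{8}$$

Let $\phi,\chi$ denote $\phi_t,\chi_t$ with the terms $s=t$ omitted. The induction hypothesis gives
$$\mu'_{t-1}\le F_{t-1}+2c+\phi+\chi.$$
If there is no event at time $t$, then (8) follows. It also follows for a blocked event, since no counter rises by more than $Q_t$.

Suppose the event is not blocked. Only nonzero entries of $X_t$ can raise a counter, so consider one that joins $v$ and $u=vb_t$. No live event has $b_s=b_t$, so $\chi(u)=0$. The new accumulator of this entry is therefore at most $F_t+\phi(u)+Q_t$. This respects (8) at $u$, because $\chi_t(u)\ge Q_t$. At $v$ there are two cases.

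- If $\phi(u)\le Q_t$, then $\phi_t(v)\ge2Q_t\ge\phi(u)+Q_t$, because $v$ contains $a_t$.
- Otherwise $\phi(u)$ is attained by a live event $s$ with $3Q_s>Q_t$, at a position $x$ with $u_x=a_s$. Since the event at $t$ is not blocked, $Q_s\ne Q_t$ and $x<K$. Hence $Q_s\ge KQ_t$ and $v_{x+1}=a_s$. It follows that $\phi(v)\ge\phi(u)+Q_s/K\ge\phi(u)+Q_t$.

This proves (8).

At any time, the expected number of live events of each size is at most $3/c$. An event of a given size is thus blocked with probability at most
$$\frac3c+K\cdot\frac3c\cdot\frac{2}{2K}=\frac6c.$$
Blocking depends on a bounded window of rounds, so the strong law gives
$$\limsup_TF_T/T\le2c+6K/c=8\sqrt K.$$
Since $\phi_t$ and $\chi_t$ are bounded, (8) completes the proof. ∎
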